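\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{url}

\newtheorem{prop}{Proposition}
\newcommand{\coo}{\ensuremath{\overline{\textrm{COO}}}}
\newcommand{\bad}{\texttt{)((}}

\title{A Short Proof of Which Trees a Biased Parser Can Recover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A greedy parser due to Shen et al.~(2018) turns a vector of word scores into a binary tree. Dyer, Melis and Blunsom~(2019) stated that its possible outputs are exactly the trees whose bracketing avoids the string \bad. They outlined an argument that counts the outputs, counts the avoiding trees by intersecting a grammar with an automaton, and compares the totals. We give a direct proof. If each word is scored by how late the bracket around it closes, the parser returns the given avoiding tree, as a check of two cases shows. The number of recoverable trees then follows, with a correction to the published recurrence. We also give short proofs that the recoverable fraction vanishes and that the parser favours right branching.
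\end{abstract}

\section{Introduction}

One approach to unsupervised parsing reads a score for each word off a language model and builds a tree by repeatedly splitting at the highest score \citep{shen2018a,shen2019}. \citet{dyer2019} observed that the splitting procedure used in this work~(\S\ref{sec:parser}) cannot return certain trees, whatever the scores. Their main theorem says which ones: a tree is recoverable if and only if its bracketing never has a closing bracket immediately followed by two opening ones.

That the parser never writes this string is easy to see. For the converse, \citeauthor{dyer2019} propose to show that the recoverable trees and the avoiding trees are equal in number. They count the former with an inside algorithm on a reversed, ternary form of the parser. For the latter they describe, without carrying it out, a computation on the intersection of a context-free grammar and a finite automaton.

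This paper makes two contributions. First, we replace both counts by a one-line formula for scores that produce any avoiding tree~(\S\ref{sec:support}). Its verification uses only the definition of the parser. Second, we prove the quantitative statements that accompany the theorem: the number of recoverable trees, for which the published recurrence has one term too many, the vanishing of their share of all trees~(\S\ref{sec:support}), and the factor-of-two preference for right-most constituents~(\S\ref{sec:bias}). The proof of the main theorem depends on none of these.

\section{\coo\ Parsers}
\label{sec:parser}

A \emph{tree} is either a single word, written without brackets, or a \emph{phrase} $(A\;B)$ whose daughters $A$ and $B$ are trees. We identify a tree with its bracketing, and we write $[i,j]$ for the span from word $i$ to word $j$. The letter $x$ always denotes a single word.

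The parser takes scores $s_1,\dots,s_n$, starts from $[1,n]$, and applies the rules in Fig.~\ref{fig:parser} until every span is one word long. We call the highest-scoring word of a span its \emph{top} word. Scores are assumed distinct. This also covers ties broken by a fixed priority on positions, such as left-most first, since that amounts to a small perturbation of the scores. A tree is \emph{recoverable} if it is the output for some scores.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{2.3}
\begin{tabular}{lcl}
\textsc{binary} & $\dfrac{[i,j]}{[i,i]\ [j,j]}$ & $j=i+1$\\
\textsc{left} & $\dfrac{[i,j]}{[i,i]\ [i+1,j]}$ & $j>i+1$ and $k=i$\\
\textsc{right} & $\dfrac{[i,j]}{[i,j-1]\ [j,j]}$ & $j>i+1$ and $k=j$\\
\textsc{middle} & $\dfrac{[i,j]}{[i,k-1]\ [k,j]}$ & $i<k<j$
\end{tabular}
\caption{The parser, as formulated by \citet{dyer2019}. Each rule splits the upper span into the two lower ones. Here $k$ is the position of the top word of $[i,j]$.}
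\label{fig:parser}
\end{figure}

\citeauthor{dyer2019} call this the R-variant of the \coo\ (no close-open-open) parser. In the L-variant, \textsc{middle} yields $[i,k]\ [k+1,j]$. The two variants are mirror images, so all results below transfer by reflection, and the forbidden string becomes \texttt{))(}.

\section{Analysis of the \coo\ Parser}

We first determine which trees can be returned~(\S\ref{sec:support}), and then how often the spans at the two ends of a sentence are returned under random scores~(\S\ref{sec:bias}).

\subsection{Incomplete support}
\label{sec:support}

The one-word tree is trivially recoverable. Given a tree $T$ on $n\ge2$ words, number its closing brackets $1,2,\dots$ from left to right. Let $c_i$ be the number of the bracket that closes the parent of word $i$, and put
\begin{equation}
s_i=c_i+\frac1i .
\label{eq:scores}
\end{equation}
Since $0<1/i\le1$, \emph{a word whose parent closes later scores higher, and of two sister words the left one scores higher}. Fig.~\ref{fig:example} gives an example.

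\begin{prop}
\label{prop:main}
A tree is recoverable if and only if it does not contain the contiguous string \bad. Every such tree on at least two words is recovered from the scores~\eqref{eq:scores}.\footnote{Appendix~\ref{sec:proofs} proves all four propositions.}
\end{prop}

\begin{figure}[ht]
\centering
$\bigl(\;(\textit{old dogs})_1\;\;(\textit{learn}\;\;(\textit{new tricks})_2\;)_3\;\bigr)_4$

\medskip
\begin{tabular}{lccccc}
\toprule
 & \textit{old} & \textit{dogs} & \textit{learn} & \textit{new} & \textit{tricks}\\
\midrule
$c_i$ & 1 & 1 & 3 & 2 & 2\\
$s_i$ & $1+1$ & $1+\frac12$ & $3+\frac13$ & $2+\frac14$ & $2+\frac15$\\
\bottomrule
\end{tabular}
\caption{Scores read off the closing brackets. \textsc{middle} cuts before \emph{learn}, \textsc{left} detaches that word, and \textsc{binary} splits the two remaining pairs.}
\label{fig:example}
\end{figure}

To count, we must distinguish a tree from a \emph{derivation}, which is the tree produced by a run of the parser together with the name of the rule used at each phrase.

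\begin{prop}
\label{prop:count}
The number $a_n$ of recoverable trees on $n$ words satisfies $a_1=a_2=1$ and
\begin{equation}
a_n=2a_{n-1}+\sum_{k=3}^{n-1}a_{k-1}\,a_{n-k}\qquad(n\ge3).
\label{eq:rec}
\end{equation}
The number of derivations has the same initial values and satisfies the same recurrence with the sum starting at $k=2$.
\end{prop}

Proposition~2 of \citet{dyer2019} gives the version starting at $k=2$ as the number of parses. Its value at $n=3$ is 3, although three words have only two trees. The reason is that \textsc{middle} at the second word makes the same cut as \textsc{left}. Recurrence~\eqref{eq:rec} gives $1,1,2,5,13,35,97,\dots$, which agrees with the 13 five-word trees they report and with the sequence they cite.\footnote{By~\eqref{eq:rec}, $F=1+\sum_{n\ge1}a_nz^n$ satisfies $zF^2-(1+z^2)F+1=0$. The power series solution is the one that defines \url{https://oeis.org/A082582}.} The growth rate $\Theta(2^n)$ mentioned there also needs amending: for $n\ge4$ we have $a_n\ge2a_{n-1}+a_{n-2}$, so $a_n=\Omega((1+\sqrt2)^n)$. Their conclusion that almost all large trees are unrecoverable stands.

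\begin{prop}
\label{prop:ratio}
Let $C_{n-1}=\frac1n\binom{2n-2}{n-1}$ be the number of all trees on $n$ words. Then $a_n/C_{n-1}\le8n^2(7/8)^n$, which tends to $0$.
\end{prop}

\subsection{Branching direction bias}
\label{sec:bias}

From a plot of span probabilities, \citet{dyer2019} noted that a right-most span is twice as likely to be a constituent as the left-most span of equal length. The exact values are as follows.

\begin{prop}
\label{prop:bias}
Let all orderings of the scores be equally likely, and let $1<\ell<n$. Then $[1,\ell]$ is a constituent with probability $1/(\ell+1)$, and $[n-\ell+1,n]$ is a constituent with probability $2/(\ell+1)$.
\end{prop}

\section{Related Work}

The characterization in Prop.~\ref{prop:main} is due to \citet{dyer2019}, and theirs is the only earlier argument for it that we know. Part~1 of our proof is their argument for the easy direction. The three shapes of tree in our proof of Prop.~\ref{prop:count} correspond to their \textsc{left}, \textsc{right} and ternary \textsc{middle} rules. These shapes also appear, without proof, as a grammar in an unprinted passage of their arXiv source. What we add to the theorem is formula~\eqref{eq:scores} and its verification.

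Encoding a tree by numbers, so that splitting at extreme values decodes it, is the idea behind Cartesian trees \citep{vuillemin1980}. For the parser that scores the gaps between words, which reaches every tree, \citet{shen2018b} use the height of the lowest common ancestor of adjacent words, and \citet[Theorem~1]{li2021} use its depth. Formula~\eqref{eq:scores} plays the same role for the \coo\ parser.

Avoiding \bad\ is the same as avoiding the contiguous five-leaf pattern $((\cdot\,\cdot)((\cdot\,\cdot)\,\cdot))$. \citet{rowland2010} gives a general algorithm for counting the trees that avoid such a pattern, so the enumeration of avoiding trees is not new. Methods for measuring branching bias experimentally are developed by \citet{li2020} and \citet{ishii2023}.

\section{Discussion}

When the parser separates two phrases, the word that caused the cut heads the ranking in the right-hand phrase and must be detached next. This is what excludes \bad. The theorem says that there is no further obstruction, that is, the comparisons demanded at different phrases of an avoiding tree never conflict. A counting argument can establish this only indirectly. The order of the closing brackets shows it outright, because it is a single ranking that meets all the demands.

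\appendix

\section{Proofs of Propositions}
\label{sec:proofs}

The main theorem comes first, since its proof uses no other result.

\subsection{Proof of Proposition~\ref{prop:main}}

\paragraph{Part 1: no output contains \bad.}
In a bracketing, a right daughter is followed by a closing bracket and a left daughter by its sister. So \bad\ can occur only where a phrase $A$ meets its right sister $B$, and $B$ begins with \texttt{((}. Only \textsc{middle} splits a span into two phrases, and it puts the top word first in $B$. That word is also the top word of $B$, so the next step detaches it. Hence $B=(x\;C)$, which does not begin with \texttt{((}.

\paragraph{Part 2: every tree without \bad\ is an output.}
Let $T$ avoid \bad, and use the scores~\eqref{eq:scores}. We check that, on the span of any phrase $(A\;B)$ of $T$, the parser cuts between $A$ and $B$. Starting from the root, it then builds $T$.

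\begin{itemize}
\item \emph{Some daughter is a word.} If both are, \textsc{binary} separates them. If only one is, its parent closes later than the parent of any other word in the span. So it is the top word, and \textsc{left} or \textsc{right} detaches it.

\item \emph{Neither daughter is a word.} Then $A$ ends with \texttt{)}, so $B$ cannot begin with \texttt{((}, and the phrase has the form $(A\;(x\;C))$. Its last bracket closes the parent of no word, and the bracket just before closes the parent of $x$. So $x$ is the top word (if $C$ is a word, $x$ beats it as the left sister), and \textsc{middle} cuts just before $x$.\qed
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:count}}

The initial values are clear, so let $n\ge3$. By the two cases above, a tree that avoids \bad\ has exactly one of the forms
\[
(x\;B),\qquad(A\;x),\qquad(A\;(x\;C)),
\]
where $A$ and $B$ are phrases, $C$ is a tree, and each of them avoids \bad. Conversely, every such tree avoids \bad, because each displayed boundary between sisters either touches $x$ or reads \texttt{)(}$x$. By Prop.~\ref{prop:main}, the first two forms give $a_{n-1}$ trees each. In the third, $x$ stands at a position $k$ with $3\le k\le n-1$, and there are $a_{k-1}a_{n-k}$ choices of $A$ and $C$. This proves~\eqref{eq:rec}.

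For derivations, the first rule and its cut determine the position $k$ of the top word. If $k=1$ or $k=n$, what remains is a derivation on $n-1$ words. If $2\le k\le n-1$, the step on $[k,n]$ is forced, and what remains is a pair of derivations on $k-1$ and $n-k$ words. All of these occur, since we may choose the other scores freely and then make $s_k$ the largest. Summing over $k$ gives the second recurrence.\qed

\subsection{Proof of Proposition~\ref{prop:ratio}}

Put $z=2/7$ and $S_N=\sum_{n=1}^Na_nz^n$, so that $S_1\le1$. If $S_N\le1$, then~\eqref{eq:rec} gives
\[
S_{N+1}\le z+z^2+2z(S_N-z)+z(S_N-z)S_N\le z+z^2+3z(1-z)=\tfrac{48}{49}.
\]
Thus $S_N\le1$ for all $N$, and so $a_n\le(7/2)^n$. The coefficient $\binom{2n-2}{n-1}$ is the largest of $2n-1$ binomial coefficients whose sum is $4^{n-1}$. Hence $C_{n-1}\ge4^{n-1}/(n(2n-1))\ge4^n/(8n^2)$, and the bound follows.\qed

\subsection{Proof of Proposition~\ref{prop:bias}}

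Every rule cuts $[i,j]$ just before word $\max(k,i+1)$, where $k$ is the position of the top word. Fix a span $W=[p,q]$ with $p<q$, and let $[i,j]$ be the smallest constituent containing it. The cut of $[i,j]$ is the first to fall inside $W$, so $p<\max(k,i+1)\le q$. It follows that $k\le q$, and that $k>p$ or $i=p$. In either case $k$ lies in $W$, so it is the top position of $W$, and the cut is just before $\max(k,p+1)$.

Take $W=[1,\ell+1]$. The span $[1,\ell]$ is a constituent exactly when the first cut inside $W$ is just before its last word. As $\ell>1$, this means $k=\ell+1$.

Take $W=[n-\ell,n]$. The span $[n-\ell+1,n]$ is a constituent exactly when the first cut inside $W$ is just before its second word. This means $k\in\{n-\ell,\,n-\ell+1\}$.

In both cases $k$ is uniform over the $\ell+1$ positions of $W$, which gives the two probabilities.\qed

\end{document}
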